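# Online Energy Storage Management under Kirchhoff's Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Liaghat, Qin and Saberi gave competitive algorithms for energy storage networks, assuming that power can be routed like a network flow. For meshed grids that obey Kirchhoff's voltage law, they proved only an $\Omega(n^{1/5})$ lower bound. We give tight or nearly tight bounds for this DC power flow model with adversarial renewable supplies.

Consider $m$ identical lines, and let $\Delta_w$ be the ratio of the largest to the smallest marginal utility. For private storage and online demands, the optimal competitive ratio is $\Theta(\log (m\Delta_w))$, without any flow control. For public storage, offline demands and flow control on $k$ chosen lines, it is $\sqrt{m/(k+1)}$ up to poly-logarithmic factors, provided that the horizon $T$ and $\log\Delta_w$ are poly-logarithmic in $m$. Fixed series reactors suffice for the upper bound, while the lower bound holds even for freely adjustable controllers. For arbitrary lines, no flow control and $s\ge2$ public storage units, the optimal worst-case ratio lies between $(s-1)^{T-1}$ and $2s^{T-1}$.

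**Keywords and phrases** Online Algorithms, Competitive Analysis, Storage, DC Power Flow, Electrical Flows

## 1 Introduction

A grid supplied by wind and sun must decide where to store energy before it knows where the next supply will appear. Kim, Liaghat, Qin and Saberi [11] formalized this as the *Online Energy Storage Management Problem (OESMP)*. They obtained constant and logarithmic competitive ratios in the network flow model, where the operator chooses the flow on every line.

On a grid with cycles, the operator has no such choice. The injections determine the flows, unless the lines carry control devices, and these devices are expensive. Kim et al. showed that without them the ratio for public storage is $\Omega(n^{1/5})$, even on identical lines. They gave no algorithm for this model. Two questions therefore remain. What can an online operator guarantee on a physical grid? How many lines must be equipped before the guarantees of the flow model return?

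Both answers depend on *counterflow*. Discharging a storage unit can cancel the flow on a weak line, which allows a much larger renewable supply to enter the grid. If a unit can be charged only by its own generator, counterflow merely makes the value of stored energy uncertain, and this costs a logarithm. If units can be charged from the grid, the admitted energy can be stored and used as counterflow again. The cost of each wrong decision then compounds.

### Other Related Work

Worst-case guarantees for a single storage unit appear in [3], and regret bounds against classes of storage policies in [1]. Qin et al. [14] treat storage networks under stochastic assumptions. Leibfried et al. [13] show that the flow model is exact when the uncontrolled part of a grid is a forest, and study smaller sets of controllers experimentally.

Our upper bounds for public storage build on electrical oblivious routing. Lawler and Narayanan [12] bound its congestion by $\sqrt m$ on identical lines. Schild, Rao and Srivastava [15] proved that electrical flows are localized on average. Gurel-Gurevich, Nachmias and Sachdeva [9] obtained the optimal $O(\log n)$ bound, and we adapt their heat kernel argument.

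The idea of turning localization into a worst-case guarantee by choosing resistances appears in [8] for mixtures of electrical flows, and in [16] for a single one. These works may reassign every resistance, whereas we must leave most lines unchanged. Reweighting only the overloaded coordinates resembles [4, 5]. Our algorithm for private storage uses geometric prices in the spirit of [2, 6].

### Our Contributions

The network has $n$ buses and $m$ lines, with reactances $r_e$ and capacities $C_e$. Let $\Delta_C=\sum_eC_e/\min_eC_e$, which equals $m$ for identical lines. Throughout, supplies are renewable, and power flows follow the DC approximation with no separate limit on phase angles.

In the *private storage unit setting* (Section 3), no devices are needed.

▶ **Theorem 1.** *For OESMP with private storage units, online demands and concave utilities on any network without devices, there is a deterministic online algorithm with competitive ratio $2\lceil\log_2(\Delta_w(1+\Delta_C))\rceil+4$.*

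This bound is independent of the horizon, the decay and the reactances. On identical lines it is optimal up to a constant factor. In particular, the constant ratio of [11] for uniform utilities does not extend to physical grids.

▶ **Theorem 2.** *In the setting of Theorem 1, with at most $m$ identical lines and no decay, every randomized online algorithm has worst-case competitive ratio $\Omega(\log(m\Delta_w))$. This includes uniform utilities, where $\Delta_w=1$.*

In the *public storage unit setting* (Section 4), we consider two kinds of devices. A *reactor* raises the reactance of a line by an amount that is fixed once, before any supplies or demands are given. A *controller* removes the voltage law on its line and may be adjusted in every step. With $\gamma$ denoting the decay factor, let
$$\Lambda=\log (nT)+\log\gamma^{-T}+\log\Delta_w .$$
The competitive ratio obtained in [11] for the flow model is $O(\Lambda)$.

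▶ **Theorem 3.** *For every network of $m$ identical lines and every $0\le k<m$, there is a placement of at most $k$ reactors with the following property. OESMP with public storage units, offline demands and concave utilities has a deterministic online algorithm with competitive ratio*
$$O\Big(\sqrt{m/(k+1)}\cdot\log(k+2)\cdot\Lambda\Big),$$
*even against an offline optimum that has a controller on every line.*

▶ **Theorem 4.** *Fix $\gamma\in(0,1]$. For all $m\ge 2$ and $0\le k<m$, there is a network of at most $m$ identical lines with public storage units, horizon $T=O(\log m)$ and one offline demand of uniform utility, such that the following holds. Wherever $k$ controllers are placed, every randomized online algorithm has competitive ratio*
$$\Omega\Big(\sqrt{m/(k+1)}\Big)\ \text{ if }\gamma<1,\qquad \Omega\Big(\sqrt{m/(k+1)}\big/\log^{5/2}m\Big)\ \text{ if }\gamma=1,$$
*even against an offline optimum that uses no devices. The constants depend only on $\gamma$.*

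These two bounds match up to poly-logarithmic factors whenever $\Lambda$ is poly-logarithmic. In that regime, the correct exponent without devices is $1/2$, and fixed reactors on any constant fraction of the lines, suitably chosen, give a poly-logarithmic ratio.

For unequal lines, we weigh a line by its *rating* $r_eC_e^2$, the reactive power that it absorbs at full load.

▶ **Theorem 5.** *Consider OESMP with public storage units, offline demands and concave utilities on any network, and let $0<\varepsilon<1$.*

1. *There is a placement of reactors on lines holding at most an $\varepsilon$ fraction of the total rating that admits a deterministic $O(\varepsilon^{-1/2}\Lambda\log n)$-competitive algorithm.*
2. *A placement of controllers within the same budget that admits a deterministic $O(\varepsilon^{-1/2}\Lambda\log^2n)$-competitive algorithm can be computed in polynomial time.*

*Both ratios hold against an offline optimum that has a controller on every line.*

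Our reactor placements come from a fixed point theorem, and we do not give an efficient way to find them. Finally, for unequal lines without devices, no bound in terms of the number of buses is possible.

▶ **Theorem 6.** *Let $s,T\ge2$. For OESMP with $s$ public storage units and concave utilities on any network without devices, there is a deterministic $2s^{T-1}$-competitive algorithm, even for online demands. No randomized algorithm achieves a ratio below $(s-1)^{T-1}$ on all such networks with $3s+1$ buses, even for one offline demand of uniform utility.*

## 2 Notations and Preliminaries

### Power Flow

The network $G=(V,E)$ is connected and undirected, and parallel lines are allowed. Orient the lines arbitrarily, and let $B$ be the $n\times m$ incidence matrix. A flow $f$ has net injections $Bf$. It is *physical* if there are angles $\theta\in\mathbb R^V$ with
$$r_ef_e=\theta_u-\theta_v\qquad\text{for every line }e=(u,v)\text{ without a controller}.$$
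It is *feasible* if also $|f_e|\le C_e$ on every line. A reactor replaces $r_e$ by a larger constant, so a controller can imitate a reactor. The flow model is the case in which every line has a controller.

Identical lines are normalized to $r_e=C_e=1$. A line with integer reactance $r$ and integer capacity $\ell$ behaves exactly like a *bundle* of $\ell$ internally disjoint paths, each with $r\ell$ identical lines. The bundle has $r\ell^2$ lines.

### Storage Management Problem

There are $T$ steps, and the injections of each step must be carried by a feasible flow. Supplies are free and may be curtailed. A demand $d$ accepts any amount $y_d$ up to its size and gains utility $W_d(y_d)$. Here $W_d$ is concave, $W_d(0)=0$, and its slopes lie in $[w_{\min},w_{\max}]$ with $w_{\min}>0$. Let $\Delta_w=w_{\max}/w_{\min}$. Utilities are *uniform* if $W_d(y)=y$.

A storage unit $v$ starts empty and holds $x_v^t\in[0,L_v]$ at the end of step $t$. A fraction $\gamma\in(0,1]$ survives to the next step, and stored energy may be discarded.

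### Private and Public Storage Units

A *public* unit injects an amount $u_v^t$ of either sign, subject to $u_v^t+x_v^t\le\gamma x_v^{t-1}$.

In the *private* setting, each generator $v$ has its own unit, possibly of capacity zero. It receives a supply $\sigma_v^t$ and injects $b_v^t\ge0$, subject to $b_v^t+x_v^t\le\gamma x_v^{t-1}+\sigma_v^t$.

### Competitive Analysis

Supplies are revealed at the start of their step. Online demands are revealed in the same way, and offline demands are known in advance. An algorithm is $c$-competitive if $\mathbb E[\mathsf{ALG}]\ge\mathsf{OPT}/c$ on every input. An additive constant independent of the instance would change nothing, since our hard instances can be rescaled. The adversary knows where the devices are.

## 3 Private Storage Units

We first show that counterflow has bounded value. A *dispatch* for a step is a triple $(b,y,f)$ of injections $b\ge0$, served demands $y$, and a feasible flow $f$ that carries them. This definition ignores whether the energy $b$ is available. The dispatches form a convex set. Write $W(y)=\sum_dW_d(y_d)$.

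▶ **Lemma 7.** *Let $(b,y,f)$ be a dispatch, let $0\le b'\le b$, and let $\delta=\|b-b'\|_1$. There is a dispatch with injections at most $b'$ and utility at least $W(y)-w_{\max}(1+\Delta_C)\delta$.*

**Proof.** Lower the injections to $b'$, and lower the served demands by $\delta$ in total. The physical flow changes by an electrical flow whose sources total at most $\delta$. Electrical flows are acyclic, so the flow on each line changes by at most $\delta$. The new flow $f'$ therefore satisfies $|f'_e|\le(1+\eta)C_e$, where $\eta=\delta/\min_eC_e$.

Now divide every net injection by $1+\eta$. This is done by lowering injections at exporting buses and served demands at importing buses, and it makes the flow feasible. The total import was at most $\sum_e|f_e'|\le(1+\eta)\sum_eC_e$. Hence the served demand falls by at most a further $\eta\sum_eC_e=\Delta_C\delta$. ◀

### Compartment Algorithm

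Let $h=1+\lceil\log_2(\Delta_w(1+\Delta_C))\rceil$, and define prices $\pi_i=2^{i-2}w_{\min}$ for $1\le i\le h+1$. Then $\pi_{h+1}\ge w_{\max}(1+\Delta_C)$.

Divide every unit $v$ into $h$ compartments of capacity $L_v/h$. Energy in compartment $i$ has price $\pi_i$. In step $t$, do the following.

1. Make available in each compartment its surviving stock plus $\sigma_v^t/h$.
2. Let $c_v(b_v)$ be the cost of drawing $b_v$ from unit $v$, cheapest compartment first. Among dispatches that use only available energy, execute one that maximizes $W(y)-\sum_vc_v(b_v)$.
3. Store what remains in each compartment, up to its capacity.

A compartment is *exhausted* in a step if all its available energy is drawn. Stars will denote an optimal offline schedule.

▶ **Lemma 8.** *Fix a compartment of unit $v$. Let $d^t$ be the amount drawn from it in step $t$, and let $\mathcal T$ be the set of steps in which it is exhausted. Then $\sum_{t\in\mathcal T}b_v^{*t}\le h\sum_td^t$.*

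**Proof.** Let $\xi^t$ be its stock, and let $D^t=\max\{0,\,x_v^{*t}/h-\xi^t\}$. If the compartment ends step $t$ full, then $D^t=0$. If it does not end full, or if it is exhausted, then $\xi^t=\gamma\xi^{t-1}+\sigma_v^t/h-d^t$, and so
$$x_v^{*t}/h-\xi^t\le D^{t-1}+d^t-b_v^{*t}/h .$$
Thus $D^t\le D^{t-1}+d^t$ in every step. For $t\in\mathcal T$ we have $\xi^t=0$, so the left side of the display equals $D^t$. Sum over $t$, using $D^0=0\le D^T$. ◀

**Proof of Theorem 1.** Fix a step. Extend each $c_v$ beyond the available energy with slope $\pi_{h+1}$. It remains convex and increasing. By Lemma 7, using unavailable energy at this price is never profitable. The algorithm's dispatch therefore maximizes the extended objective over all dispatches.

Move from this dispatch towards the offline one. The directional derivative of the objective is nonpositive, so concavity gives
$$W(y^*)\le W(y)+\sum_vc_v'(b_v)\,b_v^*,$$
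where $c_v'$ is the right derivative. This derivative is the price of the cheapest compartment that is not exhausted, or $\pi_{h+1}$ if all are exhausted. Since $\pi_j=\pi_1+\sum_{i<j}\pi_i$, it is at most $\pi_1$ plus the prices of the exhausted compartments.

Now sum over all steps. The terms with $\pi_1$ contribute at most $\mathsf{OPT}/2$, because every injected unit earns at least $w_{\min}$. By Lemma 8, the exhausted compartments contribute at most $h$ times the algorithm's total cost. That cost is at most $\mathsf{ALG}$, because the zero dispatch is always allowed. Hence
$$\mathsf{OPT}\le\mathsf{ALG}+\mathsf{OPT}/2+h\,\mathsf{ALG},$$
and the ratio is at most $2(h+1)$. ◀

Theorem 2 is proved in Appendix A.

## 4 Public Storage Units

### 4.1 Networks with Few Reactors

We say that an equipped network has *gap at most* $\rho\ge1$ if, for every flow $g$ with $|g|\le C$, there is a physical flow $f$ with $Bf=Bg$ and $|f|\le\rho C$.

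▶ **Lemma 9.** *On a network with gap at most $\rho$, OESMP with public storage units, offline demands and concave utilities has a deterministic algorithm that is $O(\rho\Lambda)$-competitive against the optimum of the flow model.*

**Proof.** Theorem 4 of [11] gives a deterministic $O(\Lambda)$-competitive algorithm for this problem in the flow model. (We retain the $\log T$ term from the proof of its Claim 9.) Simulate it, replacing each line by two opposite arcs.

In each step, let $g$ be its net flow, and take $f$ as in the definition of the gap. Use the flow $f/\rho$, and divide all used supplies, served demands, storage injections and stocks by $\rho$. All constraints are preserved, and $W_d(y/\rho)\ge W_d(y)/\rho$ by concavity. ◀

It remains to make the gap small. Let $R=\operatorname{diag}(r)$ and $L=BR^{-1}B^{\top}$, and define
$$\Pi=R^{-1/2}B^{\top}L^{+}BR^{-1/2},\qquad a_e=\sqrt{r_e}\,C_e,\qquad \operatorname{rat}(F)=\sum_{e\in F}a_e^2 .$$
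We use scaled flows $\hat g=R^{1/2}g$, for which the capacity constraint reads $|\hat g|\le a$. The matrix $\Pi$ is the orthogonal projection onto the vectors $R^{-1/2}B^\top\theta$, and its kernel consists of the scaled circulations. Without controllers, the scaled physical flow with the same injections as $g$ is $\Pi\hat g$. Writing $|\Pi|$ for the entrywise absolute value, the gap is therefore at most $\rho$ whenever $|\Pi|a\le\rho a$.

The bound $\||\Pi|\|_2\le2\ln n$ is due to [9]. We need a version that depends only on the number of equipped lines. We obtain it by running their argument on a Schur complement.

▶ **Lemma 10.** *Let $x,y\in\mathbb R_{\ge0}^E$ be nonzero, and let $S$ be the set of endpoints of the lines in the support of $x$. For any positive reactances,*
$$x^\top|\Pi|\,y\le2\ln|S|\cdot\|x\|_2\|y\|_2 .$$

**Proof.** Assume $\|x\|_2=\|y\|_2=1$. Identify each function $h$ on $S$ with its harmonic extension to $V$, which satisfies $Lh=0$ outside $S$. Every value of the extension is a fixed convex combination of the values on $S$. On $S$ we have $Lh=L_Sh$, where the Schur complement $L_S$ is the Laplacian of a connected weighted graph.

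For $e=(u,v)$, write
$$\partial_eh=\frac{h(u)-h(v)}{\sqrt{r_e}},\qquad h(e)=\frac{h(u)+h(v)}2 .$$
There is a probability vector $\nu$ on $S$, with positive entries, such that
$$\tfrac12\sum_e(x_e^2+y_e^2)\,h(e)=\sum_{z\in S}\nu_zh(z)\qquad\text{for all }h. \tag{1}$$

Let $N=\operatorname{diag}(\nu)$ and $H_t=\exp(-tN^{-1}L_S)N^{-1}$. This heat kernel is symmetric, is positive for $t>0$, and converges exponentially to the all-ones matrix. It satisfies $H_{2t}=H_tNH_t$, and each of its columns $h_t^z$ has $\nu$-mean one.

Let $e=(u,v)$ be in the support of $x$, and let $\chi=\mathbf 1_u-\mathbf 1_v$. Since $L_SH_t=-N\frac{d}{dt}H_t$, the function $\psi=\int_0^\infty H_t\chi\,dt=2\int_0^\infty H_tNH_t\chi\,dt$ solves $L_S\psi=\chi$. Its extension solves $L\psi=\chi$. Hence, for every line $e'$,
$$\Pi_{ee'}=2\sum_{z\in S}\nu_z\int_0^\infty\partial_eh_t^z\;\partial_{e'}h_t^z\,dt. \tag{2}$$

For positive $h$, define
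$$I(h)=\sum_{e=(u,v)}\frac{(h(u)-h(v))(\ln h(u)-\ln h(v))}{r_e}=\sum_{v\in S}(L_Sh)(v)\ln h(v).$$
The second equality holds because $Lh$ vanishes outside $S$. The logarithmic mean is at most the arithmetic mean, so Cauchy–Schwarz gives
$$\Big(\sum_ex_e|\partial_eh|\Big)^2\le I(h)\sum_ex_e^2\,h(e),$$
and likewise for $y$. By (1) and the AM–GM inequality, every positive $h$ of $\nu$-mean one satisfies
$$\Big(\sum_ex_e|\partial_eh|\Big)\Big(\sum_ey_e|\partial_eh|\Big)\le I(h). \tag{3}$$

Finally, the entropy $\sum_{v\in S}\nu_vh_t^z(v)\ln h_t^z(v)$ has derivative $-I(h_t^z)$. It starts at $\ln(1/\nu_z)$ and tends to zero. Combining this with (2) and (3),
$$x^\top|\Pi|y\le2\sum_z\nu_z\int_0^\infty I(h_t^z)\,dt=2\sum_z\nu_z\ln(1/\nu_z)\le2\ln|S|. \qquad ◀$$

Relieving one line can overload others, so we choose all reactors simultaneously.

▶ **Lemma 11.** *Let $Z>1$, let $\kappa:[1,Z]^E\to\mathbb R^E$ be continuous, and let $\rho\in\mathbb R$. There is an $\omega$ such that $\kappa_e(\omega)\ge\rho$ whenever $\omega_e>1$, and $\kappa_e(\omega)\le\rho$ whenever $\omega_e<Z$.*

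**Proof.** Apply Brouwer's theorem to the map that replaces each $\omega_e$ by the point of $[1,Z]$ nearest to $\omega_e+\kappa_e(\omega)-\rho$. ◀

▶ **Lemma 12.** *On $m$ identical lines, for $0\le k<m$, some placement of at most $k$ reactors has gap at most $2\sqrt{m/(k+1)}\,\ln(8k+8)$. On any network, for $0<\varepsilon<1$, some placement of reactors on a set $F$ with $\operatorname{rat}(F)\le\varepsilon\operatorname{rat}(E)$ has gap at most $2\varepsilon^{-1/2}\ln n$.*

**Proof.** Let $\rho$ be the claimed bound. Let $\Pi_\omega$ and $a^\omega$ correspond to the reactances $\omega_er_e$. Apply Lemma 11 with a large $Z$ to
$$\kappa_e(\omega)=(|\Pi_\omega|a^\omega)_e/a_e^\omega .$$
Put reactors on $F=\{e:\omega_e>1\}$. It suffices to show that $F$ meets the budget and that no $\omega_e$ equals $Z$. Both are clear if $F$ is empty.

Otherwise, let $S$ be the set of endpoints of $F$, and let $X=\sum_{e\in F}\omega_ea_e^2\ge\operatorname{rat}(F)$. Apply Lemma 10 with $y=a^\omega$ and with $x$ the restriction of $a^\omega$ to $F$. Since $\kappa_e\ge\rho$ on $F$,
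$$\rho X\le x^\top|\Pi_\omega|y\le2\ln|S|\,\sqrt X\,\sqrt{X+\operatorname{rat}(E\setminus F)} .$$
Therefore
$$\rho^2\le4\ln^2|S|\,\Big(1+\frac{\operatorname{rat}(E\setminus F)}X\Big)\le4\ln^2|S|\cdot\frac{\operatorname{rat}(E)}{\operatorname{rat}(F)} . \tag{4}$$

For identical lines, let $j=|F|$. Since $|S|\le2j$, inequality (4) gives
$$\frac{\ln^2(8k+8)}{k+1}<\frac{\ln^2(8j)}j .$$
The function $\ln^2(8j)/j$ decreases for $j\ge1$, so $j\le k$. For general lines, (4) and $|S|\le n$ give $\operatorname{rat}(F)\le\varepsilon\operatorname{rat}(E)$.

In both cases, $\rho$ exceeds $2\ln|S|$ by a margin independent of $Z$. The first inequality of (4) then bounds $X$ independently of $Z$. Since $\omega_ea_e^2\le X$ on $F$, no $\omega_e$ equals $Z$ when $Z$ is large enough. ◀

**Proof of Theorem 3 and Theorem 5(1).** Combine Lemmas 9 and 12. ◀

Appendix B proves Theorem 5(2). It also shows that the first bound of Lemma 12 is optimal for reactors up to a constant factor, when $k$ is at most a small constant fraction of $m$.

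### 4.2 Hardness of Networks with Few Controllers

We build a repeated horse race, as in Kelly's model of gambling [10]. Storing energy in a unit is a bet on that unit. The next supply pattern multiplies the stock of one unit and strands the others.

**The network.** Fix integers $s\ge2$ and $\mu,\ell\ge1$, and let $M=2\mu+2$. There are $k+s$ rings sharing a hub $o$. Ring $j$ has three further buses $p_j,v_j,q_j$ and the following lines.

| Line | $p_jv_j$ | $v_jo$ | $oq_j$ | $q_jp_j$ |
|---|---|---|---|---|
| Reactance | $\mu$ | $\mu$ | $1$ | $1$ |
| Capacity | $\ell$ | $\ell$ | $\ell$ | $1$ |

Each $v_j$ has a storage unit of capacity $\ell$. The only demand is at $o$ in step $T\ge 2$. It has size $\ell$ and uniform utility. Replacing lines by bundles gives an equivalent network with at most $(k+s)M\ell^2$ identical lines.

**The supplies.** In either version, $k$ controllers leave at least $s$ rings untouched. Choose $s$ such rings and call them *active*. Fix an active ring $J_1$. For $t\ge2$, choose the *winner* $J_t$ uniformly among the active rings other than $J_{t-1}$. For a parameter $X>0$, the supplies are as follows.

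- In step $1$, there is supply $X/2$ at $o$ and supply $\ell$ at every active $p_j$.
- In step $t\ge2$, there is supply $\ell$ at $q_{J_t}$ and at every active $p_j$ with $j\ne J_t$.

▶ **Lemma 13.** *Suppose that $\gamma M\ge1$ and $X(\gamma M)^{T-1}\le\ell$. Let $\beta=\gamma\big(1+\frac{M-1}{s-1}\big)$. On every outcome, an offline schedule without devices earns $\frac12X(\gamma M)^{T-1}$. Every online algorithm satisfies*
$$2\,\mathbb E[\mathsf{ALG}]\le X\beta^{T-1}+4(\mu+s)\sum_{t=0}^{T-1}\beta^t .$$

**Proof.** The offline schedule uses two operations. Each satisfies the voltage law in its ring and puts no flow on the weak line $q_jp_j$.

- To *load* ring $j$, send $w$ units from $o$ and $w$ units from $p_j$ into $v_j$.
- To *release* ring $j$, send $u$ units from $v_j$ and $\mu u$ units from $q_j$ into $o$.

In step 1, the schedule loads ring $J_2$ and obtains stock $X$. In each step $1<t<T$, it releases all of $J_t$ and loads the proceeds into $J_{t+1}$. This multiplies the stock by $\gamma M$. In step $T$, it releases $J_T$ and serves the demand. No flow or stock exceeds $\ell$, and the utility is as claimed.

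Now consider an online algorithm and an active ring. Let $z_p,u,z_q$ be the injections at its three buses, and let $\phi$ be the flow from $q_j$ to $p_j$. In the order of the table, the flows are $\phi+z_p$, $\ \phi+z_p+u$, $\ \phi-z_q$ and $\phi$. The voltage law gives
$$M\phi+2\mu z_p+\mu u-z_q=0,\qquad|\phi|\le1 .$$
We obtain the following bounds on the net amount that a ring delivers to the hub.

- The winner has $z_p=0$, and delivers $u+z_q\le Mu/2+M$.
- Any other active ring has $z_q=0$, and delivers $u+z_p\le u/2+2$.
- An inactive ring has no supply, and delivers exactly its storage injection $u$.

Define the potential
$$\Phi_t=\sum_{j\text{ active}}x_j^t+2\sum_{j\text{ inactive}}x_j^t ,$$
and let $y_t$ be the demand served in step $t$. For $t\ge2$, conservation at the hub gives
$$2y_t\le\sum_{j\text{ active}}u_j+2\sum_{j\text{ inactive}}u_j+(M-1)u_{J_t}+4(\mu+s).$$
Using $u_j+x_j^t\le\gamma x_j^{t-1}$ and $x_j^t\ge0$, we get
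$$2y_t+\Phi_t\le\gamma\Phi_{t-1}+(M-1)\gamma x_{J_t}^{t-1}+4(\mu+s).$$

Given the past, the expectation of $x_{J_t}^{t-1}$ is at most $\Phi_{t-1}/(s-1)$. Hence
$$\mathbb E[2y_t+\Phi_t]\le\beta\,\mathbb E[\Phi_{t-1}]+4(\mu+s).$$
In step 1 there is no winner, and the same calculation gives $\Phi_1\le X+4s$. Since $\mathsf{ALG}=y_T$, the lemma follows by induction. ◀

**Proof of Theorem 4.** Take $\mu=\lceil1/\gamma\rceil$, so that $2\le\gamma M\le6$, and take $X=1$. If $\gamma<1$, choose a constant $s$ for which $\beta<1$. If $\gamma=1$, choose $s=2+\lceil\log_2m\rceil$. Let
$$\ell=\Big\lfloor\sqrt{m/(M(k+s))}\Big\rfloor .$$
If $\ell<6$, the claimed bound is $O(1)$ and holds trivially. Otherwise, let $T$ be the largest integer with $(\gamma M)^{T-1}\le\ell$. Then $2\le T\le1+\log_2\ell$ and $\mathsf{OPT}\ge\ell/12$.

If $\gamma<1$, Lemma 13 gives $\mathbb E[\mathsf{ALG}]=O(1)$. If $\gamma=1$, then $M=4$ and $\beta^T\le e^3$, so $\mathbb E[\mathsf{ALG}]=O(\log^2m)$. Both bounds now follow from $k+s\le s(k+1)$. ◀

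**Proof of Theorem 6.** For the lower bound, use the network without bundles, with $k=0$ and with $\ell$ as large as Lemma 13 requires. As $X\to\infty$, the lower bound on the ratio tends to $(\gamma M/\beta)^{T-1}$. As $\mu\to\infty$, this tends to $(s-1)^{T-1}$.

For the upper bound, define an online policy $\mathcal A_\tau$ for each $\tau\le T$. In each step $t<\tau$, it finds for every unit $v$ a feasible action that maximizes $x_v^t$, and it executes the average of these $s$ actions. In step $\tau$ it maximizes utility. Afterwards it is idle.

We claim that $x^t\ge s^{-t}x^{*t}$ coordinatewise for $t<\tau$. If this holds at time $t-1$, then the offline action of step $t$, scaled by $s^{-(t-1)}$, is feasible. The action chosen for $v$ thus stores at least $s^{-(t-1)}x_v^{*t}$ at $v$, and averaging loses at most a factor $s$. This proves the claim.

The same scaling shows that $\mathcal A_\tau$ earns at least $s^{-(\tau-1)}$ times the offline utility of step $\tau$. Simulate all $T$ policies, and execute their convex combination with weights proportional to $s^{\tau-1}$. By concavity, the ratio is at most $1+s+\dots+s^{T-1}\le2s^{T-1}$. ◀

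## A Missing Materials from Section 3

**Proof of Theorem 2.** We use counterflow to simulate the rising prices of one-way trading [6]. Let $h\ge1$ and $N=2^h$. Take a cycle $v_0,\dots,v_N$ whose lines have reactance 1. The line $v_Nv_0$ has capacity 1, and the others have capacity $Nh$. Using bundles, this network has $2^{O(h)}$ identical lines.

The generator at $v_0$ has a storage unit of capacity $h$. It receives $h$ units in an initial step with no demand, and nothing afterwards. The generator at $v_N$ has no storage.

Choose $I\in\{1,\dots,h\}$ with $\Pr[I\ge i]=2^{1-i}$. In each round $i\le I$, there is supply $Nh$ at $v_N$ and a uniform demand of size $Nh$ at $v_{N-N/2^i}$. Later rounds are empty.

In round $i$, let $u$ be the injection at $v_0$, let $y$ be the served demand, and let $\phi$ be the flow from $v_N$ to $v_0$. The voltage law reads
$$(N+1)\phi+Nu-Ny/2^i=0 .$$
Thus $y\le2^i(u+2)$, and $y=2^iu$ is feasible with $\phi=0$ for every $u\le h$.

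The offline optimum can spend all $h$ units in round $I$. Since $\Pr[I=i]\ge2^{-i}$, we get $\mathbb E[\mathsf{OPT}]\ge h^2$. A deterministic online algorithm injects a fixed amount $u_i$ if round $i$ occurs, and $\sum_iu_i\le h$. Hence
$$\mathbb E[\mathsf{ALG}]\le\sum_{i=1}^h2^{1-i}\,2^i(u_i+2)\le6h .$$
Averaging extends this to randomized algorithms. The ratio is therefore at least $h/6=\Omega(\log m)$.

For the dependence on $\Delta_w$, use a single line and one unit of stored energy. Let $h=\lfloor\log_2\Delta_w\rfloor+1$, and offer marginal utility $2^i$ in round $i\le I$. Then $\mathbb E[\mathsf{OPT}]\ge h$ and $\mathbb E[\mathsf{ALG}]\le2$. The larger of the two lower bounds is $\Omega(\log(m\Delta_w))$. ◀

## B Missing Materials from Section 4

### B.1 Placing Controllers in Polynomial Time

Let $P=I-\Pi$ and $\lambda=\lceil1+2\ln n\rceil$. By Lemma 10, $\||P|\|_2\le\lambda$ for any reactances. For a matrix $Y$ with rows indexed by $E$, let $\langle Y\rangle$ be the vector of $\ell_1$ norms of its rows. Note that $\langle AY\rangle\le|A|\langle Y\rangle$ for every matrix $A$.

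▶ **Lemma 14.** *For every $Y\in\mathbb R^{E\times E}$ and $\rho>0$, there is a matrix $U$ with*
$$\langle P(Y-U)\rangle\le\rho a\qquad\text{and}\qquad a^\top\langle U\rangle\le\lambda^2\|\langle Y\rangle\|_2^2/\rho .$$

**Proof.** For $\omega\in[1,Z]^E$, let $D=\operatorname{diag}(\omega)$ and $X=D^{-1/2}(I-\Pi_\omega)D^{-1/2}Y$. Then
$$\sum_e\omega_e\langle X\rangle_e^2\le\lambda^2\|\langle Y\rangle\|_2^2 . \tag{5}$$
Apply Lemma 11 to $\kappa_e=\langle X\rangle_e/a_e$. For large $Z$, inequality (5) rules out $\omega_e=Z$. So $\langle X\rangle\le\rho a$, with equality wherever $\omega_e>1$.

The columns of $X$ have the form $R^{1/2}c$ with $Bc=0$, so $PX=X$. The columns of $Y-DX=D^{1/2}\Pi_\omega D^{-1/2}Y$ have the form $R^{-1/2}B^\top\theta$, so $PY=PDX$. Hence $U=(D-I)X$ satisfies $P(Y-U)=X$. Moreover,
$$a^\top\langle U\rangle=\sum_e(\omega_e-1)\langle X\rangle_e^2/\rho,$$
and (5) completes the proof. ◀

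A matrix $U$ as in Lemma 14 can be found by linear programming. We put controllers on its large rows and handle its small rows recursively.

**Proof of Theorem 5(2).** Let $\rho=\lceil5\lambda^2/\sqrt\varepsilon\rceil$ and $Y_0=\operatorname{diag}(a)$. In round $i=0,1,\dots$, set $\rho_i=2^{-i}\rho$ and $\tau_i=\rho_i/(16\lambda^2)$, and do the following.

1. Find $U_i$ minimizing $a^\top\langle U_i\rangle$ subject to $\langle P(Y_i-U_i)\rangle\le\rho_ia$.
2. Put controllers on $F_i=\{e:\langle U_i\rangle_e\ge\tau_ia_e\}$.
3. Obtain $Y_{i+1}$ from $U_i$ by setting the rows in $F_i$ to zero.

Let $z_i=\|\langle Y_i\rangle\|_2$, so that $z_0^2=\operatorname{rat}(E)$. By Lemma 14,
$$z_{i+1}^2\le\tau_i\,a^\top\langle U_i\rangle\le\frac{z_i^2}{16},\qquad \operatorname{rat}(F_i)\le\frac{a^\top\langle U_i\rangle}{\tau_i}\le\frac{16\lambda^4}{\rho^2}\,4^{-i}\operatorname{rat}(E).$$
Stop at the first $J$ with $z_J\le\min_ea_e$. The set $F=\bigcup_{i<J}F_i$ has rating at most $\varepsilon\operatorname{rat}(E)$.

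The matrix $Q=\sum_{i<J}(U_i-Y_{i+1})$ has nonzero rows only in $F$, and
$$Y_0-Q=\sum_{i<J}(Y_i-U_i)+Y_J .$$
The rows of $P$ have Euclidean norm at most one, so $\langle PY_J\rangle\le a$. Therefore $\langle P(Y_0-Q)\rangle\le(2\rho+1)a$.

Given $|g|\le C$, write $\hat g=Y_0\xi$ with $\|\xi\|_\infty\le1$, and set
$$\hat f=\hat g-P(Y_0-Q)\xi=\Pi(\hat g-Q\xi)+Q\xi .$$
The first expression shows that $Bf=Bg$ and $|f|\le(2\rho+2)C$. The second shows that the voltage law holds outside $F$. So the gap is $O(\varepsilon^{-1/2}\log^2n)$, and Lemma 9 applies.

There are $O(1+\log(\operatorname{rat}(E)/\min_ea_e^2))$ rounds. In unscaled coordinates, the linear programs are rational and differ only in their right-hand sides. If we take basic solutions, the bit length grows by a fixed polynomial per round. The total running time is therefore polynomial. ◀

### B.2 Tightness of the Gap for Reactors

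▶ **Proposition 15.** *There is a constant $c$ such that, whenever $m\ge c(k+1)$, some network of at most $m$ identical lines has gap $\Omega(\sqrt{m/(k+1)}\,\log(k+2))$ under every placement of $k$ reactors.*

**Proof.** Take a connected graph $H$ with $N=\Theta(k+1)$ vertices, where $N\ge2k+2$, with between $2N$ and $3N$ edges and with girth $\Gamma=\Omega(\log N)$. Such a graph is obtained from a 4-regular graph of large girth [7] by joining its components with bridges. Let $\ell=\lfloor\sqrt{m/(6N)}\rfloor$. Replace each edge of $H$ by one direct line in parallel with $\ell$ paths of length $\ell$.

After the reactors are placed, each edge $b$ of $H$ represents a conductance $c_b\le2$. Let $R_b$ be the effective resistance between its ends in the whole network. By Foster's identity, $\sum_bc_bR_b=N-1$. Hence at least $2N/3>k$ edges satisfy $c_bR_b\le3/4$. Choose such an edge $b=(u,v)$ that contains no reactor, and let $\psi=L^+(\mathbf 1_u-\mathbf 1_v)$.

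At least a quarter of the unit current from $u$ to $v$ avoids $b$, and this part crosses at least $\Gamma-1$ edges of $H$. Writing $\Delta_{b'}$ for the absolute drop of $\psi$ across an edge $b'$, we obtain $\sum_{b'}\Delta_{b'}\ge(\Gamma-1)/8$.

Let $g$ send one unit along each of the $\ell$ paths of every edge of $H$, in the direction in which $\psi$ decreases. Then $|g|\le1$. The physical flow with the same injections puts
$$(\mathbf 1_u-\mathbf 1_v)^\top L^+Bg=\psi^\top Bg=\ell\sum_{b'}\Delta_{b'}=\Omega(\ell\log N)$$
on the direct line of $b$. ◀
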